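# Trading Layers for Tokens in Cluster Center Recovery by Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic token methods replace the tokens of an image by cluster centers computed with cross-attention. The guarantee behind them assumes that every center already has an initial query closer to it than to any other center. We determine the cost of removing this assumption. Consider $K$ unit centers at pairwise distance at least $\delta$, accessed only through $L$ layers of attention, with arbitrary computation between layers. For each fixed $L$, small $\delta$, and large $K$ and dimension, the worst-case number of tokens per layer needed to identify the centers is

$$K^{\Theta(\delta^{-2/(2L-1)})}.$$

The exponent falls from $\delta^{-2}$ with one layer to $\delta^{-2/3}$ with two. The upper bound tolerates attention errors of order $\delta^2$ and extends to high-dimensional Gaussian mixtures with polynomially many samples. The lower bound holds for exact hard attention, and for softmax attention on equal clusters with adversarial errors of size $K^{-1/(4L)}$. If the output only has to be a list that covers the centers, the exponent is $\Theta(\delta^{-1/L})$. Finally, for equal clusters, large $K$ and errors at most $d^{-1/2}$ in dimension $d$, we show that $K^{1+\varepsilon}$ tokens suffice at a depth independent of $K$ and $d$.

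## 1. Introduction

The cost of a vision transformer grows quadratically with its number of tokens. STViT [1] reduces it with a semantic token generation module (STGM). The image tokens are frozen, a smaller set of queries attends to them for a few layers, and the outputs replace the image. Chang et al. interpret these outputs as cluster centers, and prove that one attention step recovers the centers of a Gaussian mixture from an initialization with positive margin.

However, a positive margin means that the initialization already has one vector in the Voronoi cell of each center. Three questions remain. First, how many tokens does attention need to find the clusters by itself? Second, the STGM uses at least two layers, while its analysis uses one. What does another layer contribute? Finally, can a module of bounded depth work with nearly as few tokens as there are clusters?

We answer these questions in a query model of the STGM. The answers rest on three observations:

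(i) Gaussian queries around a point at distance $s$ from a center return centers within $s/\sqrt k$ of it, at a cost of $K^{O(k)}$ tokens.

(ii) An average of $k$ returned centers lies within $s/k$ of it, even if the center itself was never returned. Mixing the semantic tokens thus gains as much as reading the image.

(iii) Both gains are optimal in the worst case, because a center can be hidden inside nested shells of other centers.

A module with $L$ layers reads $L$ times and mixes $L-1$ times in between. It reaches resolution $k^{-(2L-1)/2}$, and setting this equal to $\delta$ gives the exponent $k=\delta^{-2/(2L-1)}$. Our lower bound shows that no other computation between the layers does better.

## 2. Related work

**Attention and clustering.** Retrieval from a nearby query is analyzed in [1] and, for modern Hopfield networks, in [2]. Gabet, Boursier and Boyer [3] study softmax attention on Gaussian mixtures and the clustering produced by iterating it. Our question is the least number of queries that reaches every center at a given depth.

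**Learning points from an oracle.** Hard attention on unit vectors is both a linear optimization oracle and a nearest-neighbor oracle. The closest earlier result is due to Bhattacharyya, Kannan and Kumar [4]. They find the vertices of a well-separated polytope with one round of random queries, at a polynomial cost whose degree is polynomial in $1/\delta$. Our one-layer identification procedure is essentially theirs.

With unrestricted adaptivity, Har-Peled et al. [5] reconstruct $K$ points with $O(K)$ queries, where the constant is exponential in the dimension. Black and So [6] determine this constant for general compact query domains. On the hypercube, Prabhu and Woodruff [7] use one round to localize the hidden points and a second to search near them. Further rounds are studied in [8].

**Techniques.** Our averaging step adapts Maurey's sparse approximation argument [9], in the greedy form known as herding [10]. Revealing a hard instance one round at a time goes back to Nemirovski [11]. The near-linear construction combines stochastic localization [12, 13] with parallel rejection sampling, an idea used for diffusion models in [14].

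To our knowledge, three things are new: (i) the exponent $2/(2L-1)$ for every depth, (ii) a matching lower bound that permits arbitrary computation between layers, and (iii) the validity of both bounds for softmax attention on equal clusters.

## 3. Method

Section 3.1 defines the model, and Section 3.2 gives the construction behind the upper bound.

### 3.1. Semantic token generators

**Image tokens.** The centers $\mu_1,\dots,\mu_K\in\mathbb R^d$ are unit vectors at pairwise distance at least $\delta\in(0,1]$. In the notation of [1], their inner products are at most $\gamma=1-\delta^2/2$. Image tokens follow the mixture $\sum_iw_i\mathcal N(\mu_i,\sigma^2I/d)$ and serve as both keys and values. With infinitely many tokens, attention returns $A(q)+\sigma^2q/d$, where

$$A(q)=\sum_ip_i(q)\mu_i,\qquad p_i(q)=\frac{w_ie^{\langle q,\mu_i\rangle}}{\sum_jw_je^{\langle q,\mu_j\rangle}}.\tag{1}$$

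We subtract the known term $\sigma^2q/d$.

A *softmax answer with error $\eta$* is any vector within $\eta$ of $A(q)$. Errors may be chosen adversarially, without knowledge of future random choices. A *hard answer* is any center that maximizes $\langle q,\mu_i\rangle$.

**Generators.** A generator of depth $L$ and width $M$ submits at most $M$ queries in each of $L$ layers. The queries of a layer, and the final output, are arbitrary randomized functions of earlier answers. The generator knows $K,d,\delta,\sigma$ and a lower bound $w>0$ on the weights. It has no other access to the image.

**Tasks.** In both tasks, every center must be within $\delta/4$ of an output vector. In *identification* there are exactly $K$ outputs. In *covering* there are at most $M$. We put

$$E=\delta^{-2/T},\qquad T=\begin{cases}2L-1&\text{for identification},\\2L&\text{for covering}.\end{cases}$$

Logarithms are natural, and $c,C$ denote positive absolute constants.

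### 3.2. Probing and averaging

Set

$$k=\lceil(16/\delta)^{2/T}\rceil,\quad \zeta=\frac{\delta^2}{10^4},\quad B=\sqrt{2\log(4K)},\quad \tau=\frac{4B}{\zeta}+\frac{\log(1/w)}{B\delta},$$

and $s_l=\max\{k^{-l},\delta/16\}$. The generator maintains a set of *anchors*, initially $\{0\}$. Layer $l$ has three parts.

**Probing.** For each anchor $a$, submit $k$ batches of $\lceil4(4K)^{200k}\log(100KkL)\rceil$ independent queries

$$q=\tau(a/\nu+g),\qquad g\sim\mathcal N(0,I),\qquad \nu=\frac{s_{l-1}}{4B\sqrt k}.\tag{2}$$

**Filtering.** Keep the answers $b$ with $|b|^2\ge1-4\zeta$. Choose a maximal subset of them with pairwise distances greater than $\delta/2$. Its members are the *representatives*.

**Averaging.** The new anchors are all averages of $k$ representatives, with repetition allowed.

The output is the last set of representatives for identification, and the last set of anchors for covering.

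## 4. Results

All proofs are in the Appendix.

### 4.1. Number of tokens at a given depth

**Theorem 1.** *Let $K>L\ge1$. In any dimension, with hard answers or softmax answers with error $\eta\le\delta^2/10^4$, the generator of Section 3.2 has width at most $K^{CE}$ and succeeds with probability at least $0.99$.*

**Theorem 2.** *Let $K\ge K_0(L)$, $E\le K^{1/4}$ and $d\ge E\log K$. Suppose a generator of depth $L$ and width $M$ succeeds with probability at least $2/3$ on every instance.*

*(a) For softmax answers with equal weights and error $\eta\ge K^{-1/(4L)}$, we have $M\ge K^{cE/L}$ whenever $E\ge CL$.*

*(b) For hard answers, we have $M\ge K^{cE}$ whenever $E\ge C$. The same holds for softmax answers with any error $\eta\in(0,1]$, if weights as small as $(\eta/4K)^{L+1}$ are allowed.*

Where both theorems apply, the optimal value of $\log M/\log K$ has the following order.

| Task | One layer | Two layers | Three layers | Fixed $L$ |
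|---|---|---|---|---|
| Identification | $\delta^{-2}$ | $\delta^{-2/3}$ | $\delta^{-2/5}$ | $\delta^{-2/(2L-1)}$ |
| Covering | $\delta^{-1}$ | $\delta^{-1/2}$ | $\delta^{-1/3}$ | $\delta^{-1/L}$ |

### 4.2. Finitely many image tokens

**Settings.** As in [1], each cluster now consists of $n$ independent samples from $\mathcal N(\mu_i,\sigma^2I/d)$. The answer to $q$ is softmax attention over the $nK$ samples, minus $\sigma^2q/d$.

**Theorem 3.** *If $K>L$, $d\ge C(1+\sigma^2)\delta^{-4}\log K$ and $n\ge K^{C(1+\sigma^2)/\delta^4}$, the generator of Section 3.2, with $w=1/K$, succeeds within width $K^{CE}$ with probability at least $0.98$.*

**Comparison with the existing guarantee.** No initialization is assumed, and $n$ need not grow with $d$. In identification, the outputs lie within $\delta/16$ of the centers. After normalization they satisfy $\langle\widehat\mu_i,\mu_i-\mu_j\rangle\ge\delta^2/3$ for $j\ne i$, which is the margin condition assumed in [1].

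### 4.3. Number of layers at a given width

The constants in Theorems 1 and 2(b) do not depend on $L$. Hence, in their common setting, for fixed $\delta$, a large constant $p$ and large $K$ and $d$, the least depth at which $K^p$ tokens suffice is

$$\Theta\!\left(1+\frac{\log(1/\delta)}{\log p}\right).$$

With equal weights the width can be nearly linear.

**Theorem 4.** *Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$, and let $K\ge K_0(\delta,\varepsilon)$. For equal weights and softmax answers with error $\eta\le d^{-1/2}$, a generator of width $K^{1+\varepsilon}$ and depth at most $C\varepsilon^{-1}\log(1/(\varepsilon\delta))$ identifies the centers with probability at least $0.99$.*

When Theorem 2(a) also applies, for example with $d=\lceil\log^2K\rceil$ and $\eta=d^{-1/2}$, this width requires depth $\Omega(\log(1/\delta)/\log\log(1/\delta))$ for small $\delta$.

**Limitations.** The bounds are worst-case, the constants are large, and spatial information is not modeled. For equal weights, the upper and lower exponents differ by a factor $O(L)$. Theorem 2(a) uses adversarial errors and makes no claim about exact softmax answers.

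## 5. Conclusion

We determined, up to a constant factor in the exponent at each fixed depth, how many tokens attention needs to recover separated centers without an initialization. A second layer reduces the exponent to its cube root, and averaging the semantic tokens contributes as much as reading the image. The sharp dependence on growing depth for equal clusters, and the trade-off at higher precision, remain open.

## 6. Appendix

### 6.1. Recovery by probing and averaging

We prove Theorem 1. Let $y(q)$ be a center with the largest $p_i(q)$, and put $V(q)=1-|A(q)|^2$. For hard attention, let $y(q)$ be the answer and put $V=0$. Lemma 1 and the variance estimate in Lemma 2 are then immediate.

**Lemma 1.** *Let $\eta\le\zeta$. If $V(q)\le\zeta$, the answer to $q$ is kept. Every kept answer is within $\delta/16$ of $y(q)$.*

*Proof.* An answer $b$ satisfies $\big||b|^2-|A(q)|^2\big|\le3\zeta$. This proves the first claim, and shows that a kept answer has $V\le7\zeta$. Since the centers are unit vectors,

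$$V=\sum_ip_i|\mu_i-A|^2=\frac12\sum_{i,j}p_ip_j|\mu_i-\mu_j|^2\ge\frac{\delta^2}2(1-\max_ip_i).$$

Thus $\max_ip_i\ge1/2$ and $|y(q)-A|^2\le14\zeta$. Finally, $\sqrt{14\zeta}+\zeta<\delta/16$. ∎

Consequently, each center with a kept answer has exactly one representative. There are at most $K$ representatives and $K^k$ anchors. Since $k\le257E$ and $L<K$, the width is at most $K^{CE}$.

Fix a layer $l$, and write $s=s_{l-1}$ and $\rho=s/\sqrt k=4B\nu$.

**Lemma 2.** *Let $x$ be a center, $|a-x|\le2s$ and $|e|\le s$. With probability at least $\frac14(4K)^{-200k}$, the query (2) has $V(q)\le\zeta$, and $y=y(q)$ satisfies*

$$|y-x|^2+\langle e,y-x\rangle\le\rho|y-x|.\tag{3}$$

*Proof.* We first consider the query $q=\tau(z/\nu+g)$ with $z=x-e/2$. The divergence of $A$ is $V$, so Gaussian integration by parts gives

$$\tau\,\mathbb EV(q)=\mathbb E\langle g,A(q)\rangle\le\mathbb E\max_i\langle g,\mu_i\rangle\le B.$$

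Hence $V(q)\le\zeta$ with probability at least $3/4$. Also, with probability at least $1-Ke^{-B^2/2}=3/4$, all centers satisfy $\langle g,\mu_i-x\rangle\le B|\mu_i-x|$.

Suppose both events hold. If $y=x$, then (3) is trivial. Otherwise, $\langle q,x-y\rangle\le\log(1/w)$ and $|y-x|\ge\delta$ give

$$\langle z,x-y\rangle\le\nu B|y-x|+\frac\nu\tau\log\frac1w\le2\nu B|y-x|.$$

The left side equals $\frac12|y-x|^2+\frac12\langle e,y-x\rangle$, which proves (3). So the desired set $F$ of queries has probability at least $1/2$ under the law $P_z$ of this query.

We next change the mean from $z$ to $a$. By Cauchy–Schwarz,

$$P_z(F)^2\le P_a(F)\,\mathbb E_{P_a}(dP_z/dP_a)^2=P_a(F)\,e^{|z-a|^2/\nu^2}.$$

Since $|z-a|\le5s/2$, the exponent is at most $100kB^2=200k\log(4K)$. ∎

We now show by induction that, after layer $l$, every center is within $2s_l$ of an anchor. This holds for $l=0$.

Fix a center $x$ and an anchor within $2s$ of it. Put $e_0=0$ and examine the $k$ batches of this anchor in order. In batch $i$, take the first query that satisfies Lemma 2 with $e=e_{i-1}$. Call its center $y_i$, and put $e_i=e_{i-1}+y_i-x$. By (3),

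$$|e_i|^2\le|e_{i-1}|^2+2\rho|y_i-x|-|y_i-x|^2\le|e_{i-1}|^2+\rho^2.$$

Thus $|e_i|\le\rho\sqrt i\le s$, and the lemma continues to apply. Batch $i$ is independent of $e_{i-1}$, so it lacks a suitable query with probability at most $1/(100KkL)$. A union bound over centers, batches and layers gives total failure probability at most $0.01$.

The average of $y_1,\dots,y_k$ is $x+e_k/k$. The average of their representatives is therefore within $s/k+\delta/16\le2s_l$ of $x$, which completes the induction.

For covering, $2s_L=\delta/8$. For identification, the last layer has $\rho\le\delta/16$. Inequality (3) with $e_0=0$ then gives $|y_1-x|<\delta$, so $y_1=x$ and every center has a representative. ∎

### 6.2. Hiding a center in nested shells

We prove Theorem 2. Here $o(1)$ refers to $K\to\infty$ with $L$ fixed, uniformly in the other parameters. Let $\theta=1/L$ in case (a) and $\theta=1$ in case (b). Suppose $\log M\le c\theta E\log K$, and put

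$$D=d-1,\quad H=\log(MK^2),\quad \Gamma=\frac{\theta\log K}{16},$$

$$\alpha=\sqrt{\frac{2H}D},\quad \beta=\frac12\sqrt{\frac\Gamma D},\quad r=\frac1{100}\sqrt{\frac\Gamma H}.$$

Since $\theta E\ge C$, choosing $c$ small and $C$ large ensures $r^2\ge4/E$ and $D\ge512H$. Therefore

$$r^T\ge2\delta,\qquad r\le1/100,\qquad \alpha\le1/16,\qquad 32r\alpha\le\beta.\tag{4}$$

**Construction.** In this subsection, put $s_j=r^{2j}$ and $R_j=r^{2j-1}$. Choose $c_1$ uniformly on the sphere. For $j=1,\dots,L$, set

$$c_{j+1}=\sqrt{1-s_j^2}\,c_j+s_ju_{j+1},\qquad S_j=\Big\{\sqrt{1-R_j^2}\,c_j+R_jv_{j,i}:i\le m_j\Big\},$$

where $u_{j+1}$ and the $v_{j,i}$ are independent uniform unit vectors in $c_j^\perp$. Define the outer part

$$O_j=S_1\cup\dots\cup S_j\cup\{c_1,\dots,c_{j-1}\},$$

and let the inner part $I_j$ consist of the remaining points. Summing a geometric series shows that $I_j$ lies within $3s_j$ of $c_j$.

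Take two independent copies of this construction. The instance consists of $O_L$ from both copies and one *target*, taken from a copy chosen by a fair coin. The target is $c_L$ for identification and $c_{L+1}$ for covering. Put $m_j=\lceil K^{1-j/(2L)}\rceil$ for $j\ge2$. Choose the sizes of the two first shells, each at least $K/3$, so that the instance has exactly $K$ points.

Give $S_j$ and $c_{j-1}$ the unnormalized weight $\omega^j$ per point, and give each possible target the weight $\omega^{L+1}$. In case (a), $\omega=1$. In case (b), $\omega=\eta/(4K)$, where we take $\eta=1$ for hard answers. The normalized weights in case (b) are at least $\omega^{L+1}$.

**Separation.** We use the standard cap bound: a uniform unit vector $v\in\mathbb R^D$ satisfies $\Pr(v_1>t)\le e^{-Dt^2/2}$. With probability $1-o(1)$, the directions within each shell have pairwise inner products at most $1/2$, and so do the two copies of $c_1$. On this event:

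- Points of $S_j$ are at least $R_j$ apart, and at least $R_j-3s_j\ge R_j/2$ from $I_j$.
- The point $c_{j-1}$ is at least $s_{j-1}-2R_j\ge s_{j-1}/2$ from $S_j\cup I_j$.
- The two copies are at least $1-4r$ apart.

By (4), the instance is $\delta$-separated, even when the targets of both copies are included.

**Simulated answers.** In layer $j$, answer every query using only the points of $O_j$ in the two copies. The queries of layer $j$ then depend only on the generator's randomness and on $c_i,S_i$ for $i<j$.

Fix such a query and one copy. Write $q=hc_j+p$ with $p\perp c_j$. For $j\ge2$, also write $q=ac_{j-1}+b$ with $b\perp c_{j-1}$. With probability $1-o(1)$, the following hold for all queries and both copies.

1. If $j=1$, then $h\le\alpha|q|$. If $j\ge2$, then $\langle b,u_j\rangle\le\alpha|b|$.
2. Every $z\in I_j$ satisfies $\langle p,z\rangle\le3s_j\alpha|p|$.
3. At least $m_je^{-\Gamma}$ indices $i$ satisfy $\langle p,v_{j,i}\rangle\ge\beta|p|$.

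The first property follows from the cap bound. For the second, condition on the past and on $c_j$. The component of each inner point in $c_j^\perp$ is rotationally invariant and has length at most $3s_j$, so the cap bound applies again. These two properties fail with total probability $O(LMKe^{-H})=o(1)$.

For the third, write $v=g/|g|$ with $g$ standard Gaussian in $\mathbb R^D$. For large $K$,

$$\Pr(v_1\ge\beta)\ge\Pr(g_1\ge\sqrt\Gamma)-e^{-D/2}\ge2e^{-\Gamma}.$$

By Chernoff's bound, each failure has probability at most $\exp(-m_je^{-\Gamma}/4)\le\exp(-K^{7/16}/4)$. The union bound applies because $\log M\le K^{1/4}\log K$.

**Lemma 3.** *Let $W_j$ be the total weight of $I_j$, and let $Z(X)=\sum_{z\in X}\mathrm{weight}(z)e^{\langle q,z\rangle}$. Properties 1–3 imply*

$$\frac{Z(I_j)}{Z(O_j)}\le\frac{e^{2\Gamma}W_j}{\omega^jm_j}.\tag{5}$$

*Proof.* Write $R=R_j$ and $s=s_{j-1}=R/r$. By property 2 and (4), every inner point has score $\langle q,z\rangle$ at most

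$$U=h+5r^2R^2\max(-h,0)+\tfrac12R\beta|p|.$$

It suffices to prove $Z(O_j)\ge\omega^jm_je^{U-2\Gamma}$.

The shell points in property 3 have score at least $\sqrt{1-R^2}\,h+R\beta|p|$. If $h\le0$, this is at least $U$. If $0<R^2h\le\Gamma+R\beta|p|/2$, it is at least $U-\Gamma$. In both cases these points give the required bound.

In the remaining case, $R^2h>\Gamma+R\beta|p|/2$. Then

$$hs>\frac{\beta|p|}{2r}\ge16\alpha|p|,\qquad U\le h(1+R^2).$$

This is impossible for $j=1$, where $s=1$ and property 1 gives $h\le2\alpha|p|$. For $j\ge2$, we have $|b|\le|p|+hs$, so property 1 gives

$$h=\sqrt{1-s^2}\,a+s\langle b,u_j\rangle\le\sqrt{1-s^2}\,a+hs^2/8.$$

It follows that $a\ge h(1+s^2/4)$, and hence

$$a-U\ge\frac{hs^2}8>\frac{\Gamma}{8r^2}\ge2\log K.$$

The single point $c_{j-1}$ therefore contributes at least $\omega^jK^2e^U$ to $Z(O_j)$. ∎

**Validity of the answers.** In case (a), $W_j\le3m_jK^{-1/(2L)}$ for large $K$. The right side of (5) is then at most $3K^{-3/(8L)}\le\eta/2$. In case (b), $W_j\le2K\omega^{j+1}$ and $e^{2\Gamma}\le m_j$, so it is again at most $\eta/2$.

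Adding unit vectors of relative mass at most $\eta/2$ moves a weighted mean of unit vectors by at most $\eta$. Thus all simulated softmax answers are valid, for both values of the coin.

Properties 1–3 are unchanged when $q$ is multiplied by a positive number. Letting this number tend to infinity in (5) shows that the maximum score is attained in $O_j$. The simulated hard answers are therefore valid too.

**Failure of the generator.** The simulated output does not depend on the coin. Moreover, given $c_L$ and the simulated run, $u_{L+1}$ is still uniform.

For identification, no list of $K$ vectors is correct for both values of the coin, since the two instances together contain $K+1$ points that are $\delta$-separated. The success probability is at most $1/2$.

For covering, (4) gives $\delta/4\le s_L/8$. A fixed output vector covers $c_{L+1}$ only if $u_{L+1}$ lies in a fixed ball of radius $1/8$. The success probability is at most $Me^{-D/8}=o(1)$.

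Finally, let the adversary give the simulated answer whenever it is valid, and an exact answer otherwise. With probability $1-o(1)$, the instance is separated and the real and simulated runs agree. The average success probability is at most $1/2+o(1)$, contradicting the assumed bound $2/3$. ∎

### 6.3. Sampling error

We prove Theorem 3. Let $M=K^{CE}$ be the width bound of Theorem 1, and draw in advance the $LM$ Gaussian vectors available for (2). Since $\tau=O(\delta^{-2}\sqrt{\log K})$, we can choose $\Lambda=O(\delta^{-4}\log K)$ such that, in every layer,

$$\Lambda\ge\max\{\tau^2,\ \tau/\nu,\ 2\log(1000KLM)\}.$$

We may assume $d\ge32\Lambda(1+\sigma^2)$. With probability at least $0.997$, all the Gaussian vectors satisfy $|g|\le2\sqrt d$ and $\max_i|\langle g,\mu_i\rangle|\le\sqrt\Lambda$.

Fix one such $g$. Because anchors depend on the samples, we bound the error uniformly over $q=v+\tau g$ with $|v|\le2\Lambda$. Let $\phi(x)=\bigoplus_{m\ge0}x^{\otimes m}/\sqrt{m!}$, so that $\langle\phi(x),\phi(y)\rangle=e^{\langle x,y\rangle}$. Define

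$$Y(x)=e^{\tau\langle g,x\rangle}\phi(\sqrt\Lambda\,x)\otimes(1,x).$$

Contracting $Y(x)$ with $\phi(v/\sqrt\Lambda)$, which has norm at most $e^{2\Lambda}$, gives $e^{\langle q,x\rangle}(1,x)$. For a sample from any cluster, Gaussian moment formulas give

$$\mathbb E\|Y(x)\|^2\le\big(\mathbb Ee^{4\tau\langle g,x\rangle}\big)^{1/2}\big(\mathbb Ee^{4\Lambda|x|^2}\big)^{1/2}\le e^{6\Lambda+24\Lambda\sigma^2}.$$

Apply Chebyshev's inequality to the sample mean of $Y$ and take a union bound over $g$. With probability at least $0.999$, every normalized attention numerator and denominator is within $e^{C\Lambda(1+\sigma^2)}/\sqrt n$ of its expectation, uniformly in $v$.

The expected denominator is at least $e^{-3\Lambda}$. The ratio of expectations is $A(q)+\sigma^2q/d$, which has norm at most $1+\sigma^2$. The assumption on $n$ therefore makes all errors at most $\zeta$.

On these events, induction over the layers shows that all anchors have norm at most $2$, so every query has the form considered. The run then agrees with one in which any answer with error above $\zeta$ is replaced by $A(q)$. Theorem 1 applies to that run, and the total failure probability is less than $0.02$. ∎

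### 6.4. Nearly linear width

We prove Theorem 4. Asymptotic notation refers to $K\to\infty$ with $\delta,\varepsilon$ fixed. Put $\kappa=\log K$ and $\xi=\varepsilon/45$. The packing bound $K\le(3/\delta)^d$ gives $d=\Omega(\kappa)$, so $\eta\le\zeta$ for large $K$.

Let $t_0=0$, $t_1=\xi\kappa$ and $t_{l+1}=(1+\xi)t_l$ for $l\ge1$. Stop at the first $t_J>64\kappa/\delta^2$. Then $J+1\le C\varepsilon^{-1}\log(1/(\varepsilon\delta))$.

**Ideal chain.** Let $q_l=t_l\mu_I+\mathsf B(t_l)$, where $I$ is uniform and $\mathsf B$ is an independent Brownian motion. Given the past, $I$ has law $p(q_l)$. Write $h=t_{l+1}-t_l$, and let $f_a$ be the density of $\mathcal N(ha,hI)$. The chain is Markov, and its increment from $q$ has density $f=\sum_ip_i(q)f_{\mu_i}$. Since $A$ is the gradient of $\log\sum_ie^{\langle q,\mu_i\rangle}$,

$$\ell_a(z):=\log\frac{f(z)}{f_a(z)}=\int_0^1\langle A(q+uz),z\rangle\,du-\langle a,z\rangle-\frac h2(1-|a|^2).\tag{6}$$

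Call $z$ *regular* if $|z|\le\kappa^{3/4}\sqrt d$ and $\max_i|\langle z,\mu_i\rangle|\le\kappa^2$. Under any $f_a$ with $|a|\le2$, regularity fails with probability smaller than every inverse power of $K$. Call $z$ *good* if it is regular and $\ell_{A(q)}(z)\le42\xi\kappa$.

Condition on $I=i$. With probability $1-o(1)$, all $l,j$ satisfy

$$\langle\mathsf B(t_l),\mu_j-\mu_i\rangle\le2\sqrt{t_l\kappa}\,|\mu_j-\mu_i|.$$

For $l\ge1$, every center farther than $8\sqrt{\kappa/t_l}$ from $\mu_i$ then has softmax weight at most $K^{-16}$. Consequently,

$$h|A(q_l)-\mu_i|^2\le81\xi\kappa\quad(0\le l<J),\qquad |A(q_J)-\mu_i|\le2K^{-15}.\tag{7}$$

Under $f_{\mu_i}$, the ratio $f/f_{\mu_i}$ has mean one, so it is at most $\kappa$ with probability $1-o(1)$. Given a state satisfying (7), $\log(f_{\mu_i}/f_{A(q_l)})$ is Gaussian with mean at most $40.5\xi\kappa$ and variance at most $81\xi\kappa$. Thus all increments are good with conditional probability $1-o(1)$.

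For each $i$, the ideal chain therefore has only good increments and ends with $|A(q_J)-\mu_i|\le2K^{-15}$ with probability at least $1/(2K)$.

**One step in one layer.** Put $W=K^{43\xi}$, $\chi=2\kappa^{3/4}$ and $m=\lfloor We^{-\chi}/2\rfloor$. Given a state $q$ and its answer $a$, draw $m$ proposals $z$ from $f_a$. For each, estimate (6) by a right Riemann sum with $\lceil\kappa^2\rceil$ parallel queries, and call the result $\widehat\ell$.

Draw an independent uniform $U\in[0,1]$ for each proposal. Accept the first proposal with $U\le e^{\widehat\ell}/W$, and abandon the chain if there is none. The last node of its Riemann sum supplies the answer at the next state.

The integrand in (6) is monotone. For regular $z$, it follows that $|\widehat\ell-\ell_a|\le2+\eta|z|\le\chi$. For good $z$, we also have

$$\ell_a\le\ell_{A(q)}+\eta|z|+2h\eta\le\log W.$$

Consider the event that a given proposal is good with $U\le e^{\ell_a-\chi}/W$, while all earlier proposals are regular with $U>e^{\ell_a+\chi}/W$. It forces acceptance of that proposal, whatever the errors. Since $\mathbb E_{f_a}e^{\ell_a}=1$, the condition on the earlier proposals has probability at least $1-me^\chi/W-o(1)\ge1/3$.

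These $m$ events are disjoint. On good increments, the accepted proposal therefore has density at least $\pi f$, where

$$\pi=\frac{me^{-\chi}}{3W}=K^{-o(1)}.$$

**Reaching every center.** Query $q=0$, and then run $\lceil K^{1+\xi}\rceil$ chains in parallel. This uses $J+1$ layers and at most $K^{1+45\xi}=K^{1+\varepsilon}$ queries per layer.

Given the past, the forcing events of different chains depend on independent fresh randomness. For the analysis, thin these events so that their density is exactly $\pi f$ on good increments, and discard a chain when its thinned event fails. The remaining chains evolve independently, with a law that does not depend on the errors.

Each chain survives and ends at a specified center with probability at least $\pi^J/(2K)=K^{-1-o(1)}$. The probability that some center is missed is at most $K\exp(-K^{\xi-o(1)})=o(1)$. Such a final state has $V(q_J)\le4K^{-15}\le\zeta$. By Lemma 1, filtering the final answers leaves exactly one representative within $\delta/16$ of every center. ∎
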